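# Measure-symmetrization beyond the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vitale showed that suitable Steiner symmetrizations, defined through conditional expectations, carry a Gaussian distribution to a spherically symmetric limit. We prove this for every distribution with a bounded density and a finite second moment, along almost every sequence of directions. Under a second moment alone we prove his conjecture that the symmetrized distributions are asymptotically spherically symmetric. In the plane, the conjecture is false under any lower moment.

## 1. Introduction

Vitale [12] extended Steiner symmetrization from convex bodies to probability measures: the mass on each line in a given direction is translated until its barycenter lies in the perpendicular hyperplane. His main theorem says that, from a nondegenerate Gaussian distribution, some sequence of these operations converges to a spherically symmetric distribution. For a general distribution with a mean, he conjectured that some sequence, and even almost every sequence, is asymptotically spherically symmetric.

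We prove three results. The principal one is the second.

- The conjecture holds in $\mathbb R^d$, $d\ge2$, for every distribution with a finite second moment. There is a sharp, dimension-free bound for random directions, and a single deterministic sequence serves all such distributions (Theorem 1).
- If the distribution also has a bounded density, then along almost every sequence of directions the symmetrized distributions converge to a spherically symmetric limit (Theorem 2).
- For each $p<2$ there is a planar distribution with a bounded density and a finite $p$-th moment whose symmetrals all stay a fixed distance from spherical symmetry (Theorem 3). So the conjecture is false as originally posed, and the exponent 2 is optimal in the plane.

The main difficulty lies between the first result and the second. Every spherically symmetric distribution is a fixed point, and the iterates might approach this infinite-dimensional set while drifting along it forever. We show that the radial drift in one step is, on average, *quadratic* in the size of the step, which makes it summable.

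## 2. Steiner symmetrization of a random vector

### 2.1. Background

Throughout, $d\ge2$, $B_r$ is the closed centered ball of radius $r$, $\sigma$ is the uniform probability on $S^{d-1}$, and $\Pi_u$ is the orthogonal projection onto $u^\perp$. For an integrable random vector $X$ and $u\in S^{d-1}$, the symmetrization of [12] is

$$X_u=X-m_u\,u,\qquad m_u=E[u'X\mid \Pi_uX].$$

When $E|X|^2<\infty$, orthogonality gives ([12], Proposition 1)

$$E|X|^2-E|X_u|^2=E|X-X_u|^2=Em_u^2. \tag{1}$$

Given directions $u_1,u_2,\dots$, put $X_0=X$ and $X_n=(X_{n-1})_{u_n}$, and let $\mu_n$ be the law of $X_n$. We call $(\mu_n)$ *asymptotically spherically symmetric* if the Prokhorov distance from $\mu_n$ to the set of spherically symmetric laws tends to zero. For a tight sequence, this means that every weak limit point is spherically symmetric.

*Random directions* are independent with law $\sigma$. We write $\mathbb E$ for expectation over the directions, and $E$ for expectation with the directions fixed. Measurable versions of the $\mu_n$ are obtained by taking the directions independent of $X$ and including them in the conditioning.

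For uniform distributions on convex bodies the operation is classical Steiner symmetrization, and for Gaussian distributions it is classical symmetrization of the level ellipsoids. The classical theory is well developed. Almost sure convergence to a ball is due to Mani-Levitska [8], with extensions and rates in [3], [4], [11], [13]. Kipp and Sagmeister [7] treat general inclusion-preserving operations on convex bodies. Some sequences of symmetrals diverge ([1], [2]), which already refutes the second conjecture of [12], that every sequence converges. Ulivelli [10] has shown that symmetrals of convex bodies always converge up to rotations.

That theory rests on monotonicity properties which $X\mapsto X_u$ lacks. Classical symmetrization, of sets or of functions, never decreases the mass in a centered ball. But if $X$ is uniform on $B_1\cup(B_1+10u)$, then $X_u$ is uniform on $(B_1-5u)\cup(B_1+5u)$, and the mass in $B_1$ falls from $1/2$ to $0$. We know of no earlier convergence theorem for Vitale's operation outside the cases where it agrees with the classical one.

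### 2.2. Asymptotic spherical symmetry

For a scalar or vector valued function $h$ on $\mathbb R^d$, define its spherical mean and spherical root mean square by

$$h^\circ(\xi)=\int_{O(d)}h(Q\xi)\,dQ,\qquad [h]=\big((|h|^2)^\circ\big)^{1/2},$$

where $dQ$ is Haar probability. Let $\hat\mu(\xi)=\int e^{i\xi'x}\mu(dx)$. If $X$ has law $\mu$ and a finite second moment, set

$$\delta(\mu)=\sup_{\xi\ne0}\frac{[\hat\mu-\hat\mu^\circ](\xi)}{|\xi|},\qquad D(\mu)=\int Em_u^2\,\sigma(du).$$

The first quantity vanishes exactly when $\mu$ is spherically symmetric. The second is the mean loss of second moment in one random step, so summing (1) gives

$$\sum_{n\ge0}\mathbb E\,D(\mu_n)\le E|X|^2. \tag{2}$$

We shall use the infinitesimal rotations $\Omega h=(\xi_i\partial_jh-\xi_j\partial_ih)_{i<j}$. They annihilate radial functions. They commute with the Laplacian, with the radial derivative $\partial_r$, and with convolution by radial kernels. Writing $\operatorname{av}_{u\perp\xi}$ for the average over unit vectors perpendicular to $\xi$, we have

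$$|\Omega h(\xi)|^2=|\xi|^2\big(|\nabla h|^2-|\partial_rh|^2\big)=(d-1)|\xi|^2\operatorname{av}_{u\perp\xi}|\partial_uh(\xi)|^2. \tag{3}$$

The Poincaré inequality on the sphere reads

$$[h-h^\circ]^2\le \frac1{d-1}[\Omega h]^2. \tag{4}$$

Eaton [5] characterized spherical symmetry by the condition $E[u'X\mid v'X]=0$ for all $u\perp v$. The following is a quantitative form of that idea.

**Lemma 1.** *If $\mu$ has a finite second moment, then*

$$[\hat\mu-\hat\mu^\circ]^2(\xi)\le\frac1{d-1}[\Omega\hat\mu]^2(\xi)\le|\xi|^2D(\mu).$$

*Proof.* The first inequality is (4). If $u\perp\xi$, then $\xi'X$ is a function of $\Pi_uX$, so

$$\partial_u\hat\mu(\xi)=iE\big[m_ue^{i\xi'X}\big]. \tag{5}$$

Hence $|\partial_u\hat\mu(\xi)|^2\le Em_u^2$. If $\xi$ is uniform on a centered sphere and $u$ is a uniform unit vector in $\xi^\perp$, then $u$ has law $\sigma$. Now apply (3). □

**Theorem 1.** *Suppose that $E|X|^2<\infty$.*

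*(i) For random directions,*

$$\sum_{n\ge0}\mathbb E\,\delta(\mu_n)^2\le E|X|^2,$$

*with equality when $X$ is constant. Almost surely, $(\mu_n)$ is asymptotically spherically symmetric.*

*(ii) The sequence $(\mu_n)$ is also asymptotically spherically symmetric for any deterministic sequence of directions that visits each nonempty open subset of $S^{d-1}$ with bounded gaps.*

For an example in (ii), take a dense sequence $v_0,v_1,\dots$ and let $u_n=v_j$ when $n$ is an odd multiple of $2^j$.

*Proof.* Put $V=E|X|^2$. By (1), $E|X_n|^2\le V$, so $(\mu_n)$ is tight. Moreover $\sum_nE|X_{n+1}-X_n|^2\le V$.

(i) The inequality follows from Lemma 1 and (2). Thus $\delta(\mu_n)\to0$ almost surely. By bounded convergence, every limit point $\nu$ then satisfies $\hat\nu=\hat\nu^\circ$.

If $\mu$ is the point mass at $x$, letting $\xi\to0$ shows that $\delta(\mu)^2\ge|x|^2/d$. In that case $\mu_n$ is the point mass at $x_n=\Pi_{u_n}\cdots\Pi_{u_1}x$, and $\mathbb E|x_n|^2=(1-1/d)^n|x|^2$. Summing gives equality.

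(ii) Fix a unit vector $u$, a vector $\xi\perp u$, and $\varepsilon>0$. There is an $N$ such that, for every $n$, some $k\in(n,n+N]$ has $|u_k-u|<\varepsilon$.

Since $E[u_k'X_k\mid\Pi_{u_k}X_k]=0$, formula (5) shows that $\partial_{u_k}\hat\mu_k$ vanishes at $\Pi_{u_k}\xi$. This point is within $\varepsilon|\xi|$ of $\xi$, so

$$|\partial_u\hat\mu_k(\xi)|\le\varepsilon\big(\sqrt V+V|\xi|\big).$$

Also, as $n\to\infty$,

$$|\nabla\hat\mu_k(\xi)-\nabla\hat\mu_n(\xi)|\le\big(1+|\xi|\sqrt V\big)\big(E|X_k-X_n|^2\big)^{1/2}\to0.$$

Since $\varepsilon$ is arbitrary, $\partial_u\hat\mu_n(\xi)\to0$. The $|X_n|$ are uniformly integrable, so every limit point $\nu$ has $\partial_u\hat\nu(\xi)=0$ whenever $u\perp\xi$. By (3) and (4), $\hat\nu$ is radial. □

## 3. Convergence for bounded densities

**Theorem 2.** *Suppose that $X$ has a density bounded by $K$ and that $E|X|^2<\infty$. Then, for almost every sequence of random directions, $\mu_n$ converges weakly to a spherically symmetric probability measure. The limit, which may depend on the sequence, has a density bounded by $K$.*

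Given Theorem 1, what remains is convergence of the law of $|X_n|$. A direct estimate bounds its mean change in one step by $D(\mu_n)^{1/2}$, which (2) does not make summable. The next two propositions replace $D^{1/2}$ by $D$.

### 3.1. Moments along lines

Parametrize oriented lines by pairs $(u,y)$ with $y\in u^\perp$, and put $d\ell=dy\,\sigma(du)$. For real $h$ with $(1+|x|^k)h\in L^1$, let

$$M_kh(u,y)=\int_{\mathbb R}t^k\,h(y+tu)\,dt.$$

The Fourier transform of $M_kh(u,\cdot)$ is the restriction of $(-i\partial_u)^k\hat h$ to $u^\perp$. For $A\ge0$, polar coordinates give

$$\int\!\!\int_{u^\perp}A(u,\xi)\,d\xi\,\sigma(du)=c\int_{\mathbb R^d}\operatorname{av}_{u\perp\xi}A(u,\xi)\,\frac{d\xi}{|\xi|}. \tag{6}$$

In this subsection $c$ denotes positive constants depending only on $d$. Write $\langle a,b\rangle=\operatorname{Re}\sum a_j\bar b_j$. Plancherel's theorem, (6) and (3) yield

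$$\int M_1h_1\;M_1h_2\,d\ell=c\int\langle\Omega\hat h_1,\Omega\hat h_2\rangle\,\frac{d\xi}{|\xi|^3} \tag{7}$$

whenever $(1+|x|)h_j\in L^1\cap L^2$. Indeed, for $h_1=h_2$ both sides are finite because $\nabla\hat h_1\in L^2\cap L^\infty$, and the general case follows by polarization. Here and below we use that $|\xi|^{-1}$ is locally integrable, since $d\geq 2$.

Let $X$ have density $f$ and a finite second moment. Put

$$\rho=M_0f,\qquad J=M_1f,\qquad m=J/\rho,$$

with $0/0=0$. Then $m_u=m(u,\Pi_uX)$ and

$$D:=D(\mu)=\int m^2\rho\,d\ell=\int J^2/\rho\;d\ell.$$

The density of $X_u$ at $y+tu$ is $f\big(y+(t+m(u,y))u\big)$. In particular, symmetrization preserves the bound $f\le K$.

We also need the moments of a damped density:

$$q(x)=\frac{f(x)}{1+|x|^2},\qquad N_k=M_kq,\qquad N_2^\circ=M_2(q^\circ).$$

**Proposition 1.** *Suppose that $f\le K$ and that $f$ has a finite second moment. Then*

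$$\mathcal E:=\int\Big\{(1+|y|^2)N_1^2+(N_2-N_2^\circ)^2\Big\}\,d\ell\le C(d,K)\,D. \tag{8}$$

*Moreover, for every real radial $\chi\in C_c^\infty(\mathbb R^d)$,*

$$\int\big(M_1(\chi f)\big)^2d\ell\le C(d,K,\chi)\,D. \tag{9}$$

*Proof.* Constants $C$ depend only on $d$ and $K$, and in Step 5 also on $\chi$. Set

$$F=\widehat{f-f^\circ},\qquad\psi=\widehat{q-q^\circ},\qquad z=\Omega F=\Omega\hat f,\qquad w=\Omega\psi=\Omega\hat q.$$

Then

$$(1-\Delta)\psi=F,\qquad(1-\Delta)w=z.$$

Since $(1+|x|^4)q\in L^1$, the function $\psi$ has bounded continuous derivatives up to order four. The hypotheses give $(1+|x|)f\in L^2$, so the derivatives of $\psi$ up to order three are in $L^2$. Hence $w$, $\nabla w$ and $\Delta w$ are square integrable against $(1+|\xi|)^{-2}d\xi$.

Fix a smooth, positive, radial weight $\omega$ with $\omega\le|\xi|^{-3}$ everywhere and $\omega=|\xi|^{-3}$ for $|\xi|\ge1$. Then

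$$H:=\int\big(|w|^2+|\nabla w|^2\big)\,\omega\,d\xi<\infty.$$

*Step 1: low frequencies.* By Lemma 1,

$$[F]+[z]\le C\sqrt D\,|\xi|. \tag{10}$$

For a radial kernel $k\ge0$ we have $(k*|h|)(Q\xi)=\int k(\tau)|h(Q(\xi-\tau))|\,d\tau$. Minkowski's inequality therefore gives

$$[\,k*|h|\,]\le k*[h]. \tag{11}$$

The operator $1-\Delta$ is injective on tempered distributions, so $w=G*z$, where

$$G(\xi)=\int_0^\infty e^{-s}(4\pi s)^{-d/2}e^{-|\xi|^2/4s}\,ds.$$

Both $G$ and $|\nabla G|$ are radial and integrable against $1+|\xi|$. Apply (10) and (11) to $\nabla w=\nabla G*z$, and then integrate along rays from $w(0)=0$. This gives

$$[\nabla w]\le C\sqrt D\,(1+|\xi|),\qquad[w]\le C\sqrt D\,|\xi|(1+|\xi|). \tag{12}$$

Both $\psi$ and $\partial_r\psi$ have zero spherical means, and $\Omega\partial_r\psi=\partial_rw$. By (3) and (4),

$$[\psi]\le[w],\qquad[\nabla\psi]^2\le[\nabla w]^2+|\xi|^{-2}[w]^2. \tag{13}$$

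Thus $[\psi]$, $[\nabla\psi]$ and $[\Delta\psi]=[\psi-F]$ are at most $C\sqrt D$ on $B_2$.

Let $\zeta$ be a smooth cutoff, equal to 1 on $B_1$ and supported in $B_2$. Then $\partial_i\partial_j(\zeta\psi)=-R_iR_j\Delta(\zeta\psi)$, where the $R_i$ are the Riesz transforms. By a theorem of Stein [9], these are bounded on $L^2(|\xi|^ad\xi)$ for $-d<a<d$. Taking $a=-1$, we obtain

$$\int_{B_1}\big(|\nabla\psi|^2+|\nabla^2\psi|^2\big)\frac{d\xi}{|\xi|}\le CD. \tag{14}$$

*Step 2: $\mathcal E\le C(D+H)$.* Since $M_1(q^\circ)=0$, the Fourier transforms in $y$ of $N_1$, $yN_1$ and $N_2-N_2^\circ$ are respectively

$$-i\partial_u\psi,\qquad-\Pi_u\nabla\partial_u\psi,\qquad-\partial_u^2\psi.$$

By Plancherel's theorem and (6),

$$\mathcal E=c\int\operatorname{av}_{u\perp\xi}\big(|\partial_u\psi|^2+|\nabla\partial_u\psi|^2\big)\frac{d\xi}{|\xi|}.$$

The ball $B_1$ contributes at most $CD$, by (14).

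Now fix $\xi$ with $|\xi|\ge1$, put $v=\xi/|\xi|$, and fix a unit vector $u\perp v$. Consider

$$W(\tau)=(v'\tau)\,\partial_u\psi(\tau)-(u'\tau)\,\partial_v\psi(\tau)=\sum_{i<j}(v_iu_j-v_ju_i)\,w_{ij}(\tau).$$

The squares of the coefficients in the last sum add to 1, so $|W|\le|w|$ and $|\nabla W|\le|\nabla w|$. At $\tau=\xi$,

$$W=|\xi|\,\partial_u\psi,\qquad\nabla W=|\xi|\,\nabla\partial_u\psi+v\,\partial_u\psi-u\,\partial_v\psi.$$

Therefore

$$|\xi|\,|\partial_u\psi|\le|w|,\qquad|\xi|\,|\nabla\partial_u\psi|\le|\nabla w|+|\nabla\psi|.$$

By (13), the region $|\xi|\ge1$ contributes at most $CH$.

*Step 3: $H\le C\int JN_1\,d\ell+C'D$.* The vector field $\omega\nabla|w|^2-|w|^2\nabla\omega$ and its divergence are integrable, by the properties of $w$ noted at the outset. Its divergence therefore integrates to zero. With $z=w-\Delta w$, this says

$$\int\langle z,w\rangle\,\omega\,d\xi=H-\frac12\int|w|^2\Delta\omega\,d\xi.$$

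For $|\xi|\ge3$ we have $\Delta\omega=3(5-d)|\xi|^{-5}\le\omega$. On $B_3$ the function $\Delta\omega$ is bounded and $[w]^2\le CD$. Hence

$$\int\langle z,w\rangle\,\omega\,d\xi\ge\frac H2-CD.$$

By (10) and (12), replacing $\omega$ with $|\xi|^{-3}$ changes the left side by at most

$$\int_{B_1}[z][w]\,|\xi|^{-3}d\xi\le CD.$$

After this replacement the left side equals $c\int JN_1\,d\ell$, by (7).

*Step 4: closing the estimate.* The Cauchy–Schwarz inequality gives

$$\int JN_1\,d\ell\le\sqrt D\,\Big(\int\rho N_1^2\,d\ell\Big)^{1/2}. \tag{15}$$

The weight $\rho$ need not be bounded. However,

$$\rho=(1+|y|^2)N_0+N_2,\qquad N_0\le\pi K,\qquad N_1^2\le N_0N_2\le\pi KN_2.$$

Also $N_2^\circ$ is bounded. To see this, write $f^\circ(x)=g(|x|)$ and split the integral at $t=1$:

$$N_2^\circ\le2\int_0^\infty g\big(\sqrt{|y|^2+t^2}\big)\,dt\le2K+2\int_1^\infty g(r)\,r\,dr\le\Lambda.$$

Here $\Lambda$ depends only on $d$ and $K$, because $r\le r^{d-1}$ for $r\geq1$ and $f^\circ$ is a probability density.

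Where $N_2\le2\Lambda$, we have $N_2N_1^2\le2\Lambda N_1^2$. Elsewhere $N_2\le2(N_2-N_2^\circ)$, and so

$$N_2N_1^2\le\pi KN_2^2\le4\pi K(N_2-N_2^\circ)^2.$$

It follows that $\int\rho N_1^2\,d\ell\le C\mathcal E$. Together with (15) and Steps 2 and 3, this gives

$$H\le C\sqrt{D(D+H)}+CD.$$

Since $H$ is finite, $H\le CD$. Step 2 now gives (8).

*Step 5: proof of (9).* We have $\chi f=(1+|x|^2)\chi\,q$, so $\widehat{\chi f}=\gamma*\hat q$ for a radial Schwartz function $\gamma$ determined by $\chi$. Put

$$\tilde w=\Omega\widehat{\chi f}=\gamma*w.$$

Since $\omega(\xi+\tau)\le C(1+|\tau|)^3\omega(\xi)$, Minkowski's inequality gives $\int|\tilde w|^2\omega\,d\xi\le CH\le CD$.

On $B_1$, (11) and (12) give $[\nabla\tilde w]\le|\gamma|*[\nabla w]\le C\sqrt D$. As $\tilde w(0)=0$, it follows that $[\tilde w]\le C\sqrt D\,|\xi|$ there. Hence $\int|\tilde w|^2|\xi|^{-3}d\xi\le CD$, which is (9) by (7). □

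### 3.2. The radial drift

**Proposition 2.** *Let $\theta(x)=\Theta(|x|^2)$, where $\Theta$ is smooth, $0\le\Theta\le1$, and $\theta$ vanishes outside $B_R$. Suppose that $X$ has law $\mu$ with density $f\le K$, that $E|X|^2\le V$, and that $P(|X|>R)\ge\eta>0$. Then*

$$\int\big|E\theta(X_u)-E\theta(X)\big|\,\sigma(du)\le C\,D(\mu),$$

*where $C$ depends only on $d,K,V,R,\eta$ and $\theta$.*

*Proof.* Choose $R<R_1<R_2$ so that $K\operatorname{vol}(B_{R_1}\setminus B_R)\le\eta/4$ and $V/R_2^2\le\eta/4$. Then $P(R_1\le|X|\le R_2)\ge\eta/2$. With $f^\circ(x)=g(|x|)$ as before,

$$N_2^\circ(u,y)=2\int_{|y|}^\infty\frac{r\sqrt{r^2-|y|^2}}{1+r^2}\,g(r)\,dr.$$

Restricting the integral to $[R_1,R_2]$ gives a constant $\kappa=\kappa(d,K,V,R,\eta)>0$ such that

$$N_2^\circ(u,y)\ge2\kappa\qquad\text{for }|y|\le R.$$

Now $E\theta(X_u)-E\theta(X)=\int_{u^\perp}A(u,y)\,dy$, where

$$A(u,y)=\int\big\{\theta(y+(t-m)u)-\theta(y+tu)\big\}f(y+tu)\,dt.$$

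This vanishes when $|y|>R$. For $|y|\le R$ there are two cases.

Suppose first that $\rho\ge\kappa$. We have $\partial_u\theta(y+tu)=t\chi(y+tu)$ with $\chi(x)=2\Theta'(|x|^2)$. Taylor's formula gives

$$|A|\le|m|\,|M_1(\chi f)|+Cm^2\rho\le\kappa^{-1}\big(M_1(\chi f)\big)^2+(C+1)m^2\rho.$$

Suppose next that $\rho<\kappa$. Then $N_2\le\rho<\kappa$, so $N_2^\circ-N_2\ge\kappa$, and

$$|A|\le\rho<\kappa\le\kappa^{-1}(N_2-N_2^\circ)^2.$$

Integrate these bounds against $d\ell$ and apply Proposition 1. □

*Proof of Theorem 2.* Every $\mu_n$ has density at most $K$ and second moment at most $V=E|X|^2$.

Fix $r>0$ and $0<\eta<1/3$. Choose $R>r$ with $K\operatorname{vol}(B_R\setminus B_r)\le\eta$, and choose $\theta$ as in Proposition 2 with $\theta=1$ on $B_r$. Then $a_n=E\theta(X_n)$ satisfies

$$\mu_n(B_r)\le a_n\le\mu_n(B_R)\le\mu_n(B_r)+\eta. \tag{16}$$

If $a_n\le1-2\eta$, then $\mu_n(B_R)\le1-\eta$, and Proposition 2 applies to $\mu_n$. Since $u_{n+1}$ is independent of $\mu_n$, we get from (2) that

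$$\mathbb E\sum_{n\ge0}|a_{n+1}-a_n|\,\mathbf 1\{a_n\le1-2\eta\}\le C\sum_{n\ge0}\mathbb E\,D(\mu_n)\le CV. \tag{17}$$

Furthermore $a_{n+1}-a_n\to0$, because $\theta$ is Lipschitz and $E|X_{n+1}-X_n|^2\to0$.

Put $b_n=\min(a_n,1-3\eta)$. As soon as $|a_{n+1}-a_n|\le\eta$,

$$|b_{n+1}-b_n|\le|a_{n+1}-a_n|\,\mathbf 1\{a_n\le1-2\eta\}.$$

By (17), $b_n$ converges almost surely. By (16), $|b_n-\mu_n(B_r)|\le3\eta$. Letting $\eta\to0$ along a sequence, we conclude that, almost surely, $\mu_n(B_r)$ converges for every rational $r>0$.

Fix a sequence of directions for which this holds and for which $(\mu_n)$ is asymptotically spherically symmetric. By Theorem 1, almost every sequence qualifies. Any weak limit point $\nu$ is spherically symmetric and has density at most $K$. It therefore gives no mass to spheres, and $\nu(B_r)=\lim_n\mu_n(B_r)$ for rational $r$. These values determine a spherically symmetric law. The tight sequence $(\mu_n)$ thus has exactly one limit point, and it converges. □

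## 4. Heavy tails

The Gaussian argument of [12] exploits linearity of regression. Kanter [6] showed that bivariate symmetric stable laws of index greater than 1 have linear regressions too. For them, linearity turns out to obstruct symmetrization. We include a proof of the linearity.

**Theorem 3.** *Let $1<\alpha<2$, and let $X\in\mathbb R^2$ have characteristic function $\exp(-|\xi_1|^\alpha-|\xi_2|^\alpha)$, so that $X$ has a bounded density and $E|X|^p<\infty$ for $0<p<\alpha$.*

*(i) There is $c_\alpha>0$ such that, for every sequence of directions and every $n$, the Prokhorov distance from $\mu_n$ to any spherically symmetric law is at least $c_\alpha$.*

*(ii) If the directions are dense in $S^1$, as random directions almost surely are, then $(\mu_n)$ does not converge weakly.*

*Proof.* (i) Let $Y=AX$ with $\det A=1$. Its characteristic function is $e^{-h}$, where $h(\xi)=\|A'\xi\|_\alpha^\alpha$ is $C^1$, even, and homogeneous of degree $\alpha$. For orthonormal $u,v$,

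$$\nabla h(sv)=\operatorname{sgn}(s)|s|^{\alpha-1}\nabla h(v),\qquad\partial_vh(v)=\alpha h(v)>0.$$

With $\beta=\partial_uh(v)/\partial_vh(v)$, the function $(\partial_u-\beta\partial_v)e^{-h}$ vanishes on the line $\mathbb Rv$. That is,

$$E\big[(u'Y-\beta v'Y)e^{isv'Y}\big]=0\qquad\text{for all }s\in\mathbb R.$$

Hence $E[u'Y\mid v'Y]=\beta v'Y$ and $Y_u=(I-\beta uv')Y$. This matrix has determinant 1. By induction, $X_n=A_nX$ with $\det A_n=1$.

It suffices to rule out matrices $T_k$ of determinant 1 and spherically symmetric laws $\nu_k$ such that the distance between $\nu_k$ and the law of $T_kX$ tends to zero.

If a subsequence of $T_k$ converges to some $T$, then $TX$ is spherically symmetric. So $\|T'\xi\|_\alpha$ is a multiple of $|\xi|$, and $\|\cdot\|_\alpha$ obeys the parallelogram law. This is false for the two coordinate vectors, since $2\cdot2^{2/\alpha}\ne4$.

Otherwise $\|T_k\|\to\infty$. Since $\det T_k=1$, there are unit vectors $a_k,b_k$ with $|T_k'a_k|\to0$ and $|T_k'b_k|\to\infty$. For any $a$, the variable $a'T_kX$ is distributed as $\|T_k'a\|_\alpha$ times a coordinate of $X$. Therefore $a_k'T_kX\to0$ and $|b_k'T_kX|\to\infty$ in probability.

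On the other hand, the projections of $\nu_k$ on $a_k$ and $b_k$ have the same law, and projection does not increase Prokhorov distance. So the distance between the laws of $a_k'T_kX$ and $b_k'T_kX$ tends to zero, a contradiction.

(ii) Suppose that $\mu_n\to\nu$. Tightness forces $(A_n)$ to be bounded, by the formula for projections just used. Given $u\in S^1$, choose a subsequence along which $u_n\to u$ and $A_n\to A$. Then $\nu$ is the law of $AX$, and $\nabla\hat\mu_n\to\nabla\hat\nu$ locally uniformly along the subsequence.

By (5), which needs only a first moment, $\partial_{u_n}\hat\mu_n=0$ on $u_n^\perp$. Hence $\partial_u\hat\nu=0$ on $u^\perp$. As $u$ is arbitrary, $\nu$ is spherically symmetric, contradicting (i). □

**Remarks**

(1) For $X\sim N(a,\Sigma)$ with $\Sigma$ invertible, each step is an affine shear and preserves $\det\Sigma$. The limit in Theorem 2 is then $N(0,(\det\Sigma)^{1/d}I)$, which recovers the theorem of [12]. In general the limit need not be the symmetric decreasing rearrangement of $f$. For instance, the uniform distribution on a centered spherical shell is fixed by every step.

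(2) Theorem 2 remains true if the conditional law of each direction, given the earlier ones, has a density with respect to $\sigma$ lying between two fixed positive constants. Only the constants in (2) and (17) change.

(3) Two questions remain open. Without a bounded density, Theorem 1 shows that all limit points are spherically symmetric, but we have not shown that there is only one. Theorem 3 is planar, and we do not know whether a moment of order below 2 suffices when $d\ge3$.
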